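\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1.1in,right=1.1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{dl}{Theorem}[section]
\newtheorem{yl}{Lemma}[section]
\newtheorem{dy}{Definition}[section]
\newtheorem{tl}{Corollary}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ii}{\mathrm i}
\newcommand{\Orb}{\mathcal K}
\title{\textbf{Least Z-eigenvalue formulas for three-doublet coupling tensors with applications to vacuum stability}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}
A quartic potential of three Higgs doublets is stable exactly when the least Z-eigenvalue of its coupling tensor is positive. We determine this eigenvalue for the $\mathbb Z_3$-symmetric potential, for all couplings and with charge-breaking directions included. This gives necessary and sufficient stability conditions for that model. If its coupling phase is not $0$ or $\pi$, the test consists of $3\times3$ matrix conditions and two systems of three real cubic equations, each with at most twelve real solutions for generic couplings. For a potential with no symmetry assumed, under a nonsingularity condition, we express charge-breaking minima through eigenvectors of an inverse tensor and compute the Morse index of these eigenvectors. From this we prove closed-form stability conditions for the $A_4$-symmetric potential. We also give such conditions for the $\Delta(54)$-symmetric potential. In these two models, complete closed-form conditions had only been conjectured.

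\section{Introduction}

Let $\mathcal C$ be a real symmetric tensor of order $m$ and dimension $n$. We write $\mathcal Cx^m$ for the associated form on $\mathbb R^n$, and $\mathcal Cx^{m-1}$ for $1/m$ times its gradient.

\begin{dy}
A real number $\lambda$ is a Z-eigenvalue of $\mathcal C$ if $\mathcal Cx^{m-1}=\lambda x$ for some unit vector $x$. It is a Pareto Z-eigenvalue if $0\le x\perp(\mathcal Cx^{m-1}-\lambda x)\ge0$ for some unit vector $x$.
\end{dy}

\begin{dl}[\cite{Qi,SQ}]\label{dl:1.1}
The least Z-eigenvalue of $\mathcal C$ is the minimum of $\mathcal Cx^m$ on the unit sphere. The least Pareto Z-eigenvalue is its minimum on the nonnegative part of the sphere.
\end{dl}

Shao, Zhang and Song \cite{SZS} studied localization sets for Pareto Z-eigenvalues, with the vacuum stability of $\mathbb Z_3$ scalar dark matter as an application.\footnote{We do not use the copositivity test in \cite[Theorem 3.1]{SZS}. As stated, it accepts the symmetric matrix with unit diagonal, $c_{12}=-2$ and $c_{13}=c_{23}=2$, whose form is negative at $(1,1,0)$.} That model has two doublets and a singlet. Only one of its terms depends on phases, so the phase can be removed at once, and a one-parameter family of three-dimensional tensors remains \cite{Kan}. If the singlet is replaced by a third doublet, three phase-dependent terms compete, and the relative directions of the doublets constrain one another. This is the problem we treat.

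For $\phi_1,\phi_2,\phi_3\in\mathbb C^2$, let $K=(\phi_a^\dagger\phi_b)$ be the Gram matrix. A gauge-invariant quartic potential is a real quadratic form $V(K)$. In the real coordinates of the fields it defines a tensor of order $4$ and dimension $12$. By Theorem \ref{dl:1.1}, the least Z-eigenvalue of this tensor is
\begin{equation}\label{1.1}
\lambda(V)=\min_{K\in\Orb}V(K),\qquad \Orb=\{K\succeq0:\ \tr K=1,\ \det K=0\}.
\end{equation}
We call $V$ \emph{stable} if $\lambda(V)>0$. It is nonnegative if $\lambda(V)\ge0$. Points of $\Orb$ of rank one are called neutral, and those of rank two are called charge-breaking. Put
\[
r=(K_{11},K_{22},K_{33})^\top,\qquad \kappa=(K_{23},K_{31},K_{12})^\top,\qquad \omega=e^{2\pi\ii/3}.
\]
The map $\phi_a\mapsto\omega^a\phi_a$ fixes $r$ and multiplies $\kappa$ by $\omega$. Hence the general $\mathbb Z_3$-symmetric potential is
\begin{equation}\label{1.2}
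V=r^\top Ar+2\kappa^*H\kappa,
\end{equation}
where $A$ is a real symmetric and $H$ a Hermitian $3\times3$ matrix.

Stability is completely understood for two doublets \cite{MMNN,Iv}. For three doublets, the general stationarity equations are given in \cite{MN}, and a general algorithm based on resultants is given in \cite{IKM}. Explicit conditions have been found one symmetry at a time. Faro and Ivanov \cite{FI} solved the $U(1)\times U(1)$ model, which is \eqref{1.2} with diagonal $H$; see \cite{BRS} for $U(1)\times\mathbb Z_2$ and \cite{IV} for $S_4$. Weinberg's $\mathbb Z_2\times\mathbb Z_2$ model was recently solved by listing its stationary points \cite{AA1,AA2}. For the $\mathbb Z_3$ model, it is noted in \cite{ML} that no necessary and sufficient conditions are known, and sufficient ones are used instead. For $A_4$, Buskin and Ivanov \cite{BI} settled the neutral directions. Complete closed-form conditions were conjectured on numerical evidence by Lavoura and Milagre \cite{LM} for $A_4$, and by Jur\v ciukonis and Lavoura \cite{JL} for $\Delta(54)$.

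Section 2 computes $\lambda(V)$ for every potential \eqref{1.2}. The neutral and the charge-breaking minima turn out to obey equations of the same shape, related by inversion of the couplings. We then show that this relation needs no symmetry, provided that $V$ is nondegenerate on traceless matrices, and we determine its effect on Morse indices. Section 3 treats potentials whose doublets carry distinct charges, and proves closed-form conditions for $A_4$ and $\Delta(54)$. Section 4 concludes.

We use the following notation. The triple $(i,j,k)$ is always a cyclic permutation of $(1,2,3)$. The coordinate vectors are $e_1,e_2,e_3$, and $\one=(1,1,1)^\top$. For $x\in\mathbb R^3$ and $\xi\in\mathbb C^3$, we denote by $(x;\xi)$ the Hermitian matrix with diagonal $x$ and $(i,j)$ entry $\xi_k$. Thus $K=(r;\kappa)$. For $d,y\in\mathbb R^3$, put
\[
D=\diag(d),\qquad Y=\diag(y),\qquad O(d)=(0;d)=\begin{pmatrix}0&d_3&d_2\\ d_3&0&d_1\\ d_2&d_1&0\end{pmatrix}.
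\]
For a real symmetric $3\times3$ matrix $B$, let
\[
\vartheta(B)=\min\{r^\top Br:\ r\ge0,\ \one^\top r=1\}.
\]
This is the least Pareto Z-eigenvalue of the tensor with form $\sum_{a,b}B_{ab}h_a^2h_b^2$. It is positive exactly when $B$ is strictly copositive, and a closed-form test for this is known \cite{Had}. Finally, $\chi(P)$ equals $1$ if the statement $P$ holds and $0$ otherwise.

\section{Formulas for the least Z-eigenvalue}

We begin with two lemmas. The index and the nullity of a critical point are the numbers of negative and of zero eigenvalues of its Hessian. The first lemma is the inertia formula for Schur complements, applied to Hessians.

\begin{yl}[\cite{Hay}]\label{yl:2.1}
{\rm(1)} Let $f(x,y)$ have a critical point at which the block $f_{xx}$ is nonsingular. Eliminate $x$ by solving $f_x=0$ locally, and let $g(y)$ be the resulting function. Then the index of $f$ is the index of $f_{xx}$ plus the index of $g$, and $f$ and $g$ have the same nullity.

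{\rm(2)} Let $f$ have a critical point on the hypersurface $h=0$, with $\nabla h\ne0$ there. The corresponding critical point of $f(x)-\mu h(x)$ in the variables $(x,\mu)$ has the same nullity, and its index is larger by one.
\end{yl}

Let $\langle X,X'\rangle=\tr XX'$ for Hermitian matrices, and write $V(K)=\langle K,LK\rangle$ with a self-adjoint operator $L$.

\begin{yl}\label{yl:2.2}
If $K$ attains the minimum \eqref{1.1}, then $M=LK-\lambda(V)I$ satisfies $KM=0$.
\end{yl}
\begin{proof}
For any complex matrix $X$ and real $t$, the matrix $K_t=(I+tX)K(I+tX)^*$ is singular and positive semidefinite. So $V(K_t)-\lambda(V)(\tr K_t)^2$ is nonnegative, and it vanishes at $t=0$. Its derivative there is $4\re\tr(XKM)$. This is zero for every $X$, so $KM=0$.
\end{proof}

Say that $\xi\in\mathbb C^3$ is \emph{matched} with $x\in\mathbb R^3$ if all entries of $x$ are positive and $|\xi_k|^2=x_ix_j$ for all $k$. In that case we can multiply $\xi$ by a unimodular number to make $\xi_1\xi_2\xi_3$ positive, and then $(x;\xi)=uu^*$ for some $u\in\mathbb C^3$. Put
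\[
\nu(y,p)=y_2y_3p_1+y_3y_1p_2+y_1y_2p_3,
\]
and define two subsets of $\mathbb R^3\times\mathbb R^3$:
\begin{align*}
\mathcal N&=\{(d,r):\ (H-D)\kappa=0\text{ for some $\kappa$ matched with $r$}\},\\
\mathcal N^*&=\{(y,p):\ (I-HY)m=0\text{ for some $m$ matched with $p$},\ \ \nu(y,p)>0\}.
\end{align*}
They depend only on $H$. Lemma \ref{yl:2.3} below describes them without the complex unknowns $\kappa$ and $m$.

\begin{dl}\label{dl:2.1}
Let $V$ be given by \eqref{1.2}, with arbitrary $A$ and $H$. Then $\lambda(V)$ is the least of the following numbers.
\begin{itemize}
\item[\rm(a)] The numbers $\vartheta(A_k)$, where $A_k=A+H_{kk}O(e_k)$ for $k=1,2,3$, and also $\vartheta(A)$ if $\det H=0$.
\item[\rm(b)] The numbers $v$ such that, for some $(d,r)\in\mathcal N$,
\begin{equation}\label{2.1}
(A+O(d))\,r=v\,(\one^\top r)\,\one .
\end{equation}
\item[\rm(c)] The numbers $v$ such that \eqref{2.1} holds with $r=r^0+se_k$, for some $k$, some $s>0$ and some $(d,r^0)\in\mathcal N$ with $d_i=d_j=0$.
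\item[\rm(d)] The numbers $v$ such that, for some $(y,p)\in\mathcal N^*$,
\begin{equation}\label{2.2}
(I+AO(y))\,p=v\,(\one^\top O(y)p)\,\one .
\end{equation}
\end{itemize}
In particular, $V$ is stable (nonnegative) if and only if all these numbers are positive (nonnegative).
\end{dl}

\begin{proof}
We first show that every listed number is a value of $V$ on $\Orb$.

For (a), let $r\ge0$ and $\one^\top r=1$. The matrix $(r;\sqrt{r_ir_j}\,e_k)$ lies in $\Orb$ and gives $V=r^\top A_kr$. If $Hw=0$ with $w\ne0$, take the largest $t\ge0$ for which $(r;tw)\succeq0$. This matrix lies in $\Orb$ and gives $V=r^\top Ar$.

For (b), choose the common phase of $\kappa$ so that $K=(r;\kappa)$ has rank one. Since $H\kappa=D\kappa$, we get $V(K)=r^\top(A+O(d))r=v(\tr K)^2$. For (c), do the same with $r^0$ and add $se_ke_k^\top$. The resulting matrix is positive semidefinite of rank two. The same formula for $V$ holds, because $r^\top O(d)r=2d_kr_ir_j$ does not involve $r_k$.

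For (d), choose the common phase of $m$ so that $(p;m)=uu^*$. Define $K=(r;\kappa)$ by $r=-O(y)p$ and $\kappa=Ym$. Then
\begin{equation}\label{2.3}
(Ku)_i=u_i(r_i+y_kp_j+y_jp_k)=0,\qquad r_ir_j-|\kappa_k|^2=p_k\,\nu(y,p).
\end{equation}
So $K$ is singular and its principal $2\times2$ minors are positive. Its two nonzero eigenvalues therefore have the same sign, and $K/\tr K\in\Orb$. Since $H\kappa=m$, equation \eqref{2.2} gives
\[
V(K)=r^\top Ar+p^\top O(y)p=r^\top(Ar-p)=v(\tr K)^2 .
\]

It remains to find a listed number that is at most $\lambda=\lambda(V)$. Let $K=(r;\kappa)$ be a minimizer.

Suppose first that $\kappa_i=\kappa_j=0$ for some $(i,j,k)$. Then $\det K=r_k(r_ir_j-|\kappa_k|^2)=0$. If $|\kappa_k|^2=r_ir_j$, then $\lambda=r^\top A_kr$. If $r_k=0$, then $\lambda$ lies between $r^\top A_kr$ and $r^\top Ar=r^\top A_ir$. Either way, $\lambda$ is at least one of the numbers in (a).

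We may now assume that at least two entries of $\kappa$ are nonzero, so that all entries of $r$ are positive. The matrix of Lemma \ref{yl:2.2} is $M=(p;m)$, where $p=Ar-\lambda\one$ and $m=H\kappa$. The diagonal of the equation $KM=0$ reads
\begin{equation}\label{2.4}
r_ip_i+\kappa_k\bar m_k+\bar\kappa_jm_j=0 .
\end{equation}
Hence the three numbers $\im(\bar\kappa_km_k)$ are equal. Their sum is $\im(\kappa^*H\kappa)=0$, so
\begin{equation}\label{2.5}
\bar\kappa_km_k\in\mathbb R\qquad(k=1,2,3).
\end{equation}
Either $K$ has rank one, or it has rank two and $M$ has rank at most one. In the second situation, if $M\neq0$, write $M=\sigma uu^*$ with $\sigma=\pm1$ and $Ku=0$. Since the diagonal of $K$ is positive, $u$ has at most one zero entry. This leaves four cases.

{\bf Case I.} $\rank K=1$. Then $\kappa$ is matched with $r$. By \eqref{2.5}, $m=D\kappa$ for a real vector $d$, so $(d,r)\in\mathcal N$. Dividing \eqref{2.4} by $r_i$ gives $p=-O(d)r$. This is \eqref{2.1} with $v=\lambda$, so $\lambda$ occurs in (b).

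{\bf Case II.} $\rank K=2$ and $M=0$. Then $H\kappa=0$. Thus $\det H=0$ and $\lambda=r^\top Ar\ge\vartheta(A)$.

{\bf Case III.} $\rank K=2$, $M=\sigma uu^*$ and $u_k=0$. Then $m_i=m_j=p_k=0$, and the doublets $\phi_i,\phi_j$ are parallel. Split $\phi_k$ into its components parallel and orthogonal to them. This gives $K=(r^0;\kappa)+se_ke_k^\top$, where $s>0$ and $(r^0;\kappa)$ is positive semidefinite of rank one. Two entries of $\kappa$ are nonzero, so $\kappa$ is matched with $r^0$. The vector $d=(m_k/\kappa_k)e_k$ is real by \eqref{2.5}, and $(d,r^0)\in\mathcal N$. Again \eqref{2.4} gives $p=-O(d)r$, so $\lambda$ occurs in (c).

{\bf Case IV.} $\rank K=2$, $M=\sigma uu^*$ and $u$ has no zero entry. Then $m$ is matched with $\sigma p$. By \eqref{2.5}, $\kappa=Ym$ for a real vector $y$, so $(I-HY)m=0$. Dividing \eqref{2.4} by $p_i$ gives $r=-O(y)p$. As in \eqref{2.3}, the principal $2\times2$ minors of $K$ are $\sigma p_k\,\nu(y,\sigma p)$. Their sum is positive, so $(y,\sigma p)\in\mathcal N^*$. Finally,
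\[
(I+AO(y))p=p-Ar=-\lambda\one,\qquad \one^\top O(y)p=-1 .
\]
Thus \eqref{2.2} holds for $(y,\sigma p)$ with $v=\lambda$, and $\lambda$ occurs in (d).
\end{proof}

We next remove the complex unknowns. Let $H^\#=\adj H$, so that $H^\#_{ij}=H_{ik}H_{kj}-H_{ij}H_{kk}$. Define the quadratic polynomials
\begin{equation}\label{2.6}
\rho_k(d)=|H^\#_{ij}+d_kH_{ij}|^2,\qquad \pi_k(y)=|H_{ij}+y_kH^\#_{ij}|^2 .
\end{equation}

\begin{yl}\label{yl:2.3}
Let $r$ and $p$ have positive entries, and let $\nu(y,p)>0$.
\begin{itemize}
\item[\rm(1)] If $H-D$ has rank two, then $(d,r)\in\mathcal N$ if and only if $r$ is a multiple of $\rho(d)$. If $I-HY$ has rank two, then $(y,p)\in\mathcal N^*$ if and only if $p$ is a multiple of $\pi(y)$.
\item[\rm(2)] If the row space of $H-D$ is spanned by one vector $w$, possibly zero, then $(d,r)\in\mathcal N$ if and only if the numbers $|w_k|/\sqrt{r_k}$ satisfy the weak triangle inequalities. The same holds for $I-HY$, $(y,p)$ and $\mathcal N^*$.
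\end{itemize}
\end{yl}
\begin{proof}
(1) Let $\xi$ span the kernel of $H-D$. Then $\adj(H-D)=t\xi\xi^*$ with $t\ne0$. The $(i,j)$ entry of this matrix is $H^\#_{ij}+d_kH_{ij}$, so $\rho_k(d)=|t\xi_i\xi_j|^2$. A multiple of $\xi$ is matched with $r$ exactly when $r$ is a multiple of the vector $(|\xi_i\xi_j|^2)_k$. This proves the first claim.

Now let $\xi$ span the kernel of $I-HY$. Then $\xi^*Y$ is a nonzero left null vector, so $\adj(I-HY)=t\xi\xi^*Y$ with $t\ne0$. For distinct indices $a,b,c$, direct expansion gives
\begin{equation}\label{2.7}
\adj(I-HY)_{ab}=y_b\,(H_{ab}+y_cH^\#_{ab}).
\end{equation}
Since $\nu(y,p)>0$, at most one entry of $y$ vanishes. One of the entries $(i,j)$ and $(j,i)$ therefore gives $\pi_k(y)=|t\xi_i\xi_j|^2$, and we finish as before.

(2) Three complex numbers with prescribed moduli can have sum zero exactly when the moduli satisfy the triangle inequalities. Apply this to the equation $\sum_kw_k\xi_k=0$.
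\end{proof}

The coupling phase of \eqref{1.2} is the argument of $\Gamma=H_{12}H_{23}H_{31}$. It is unchanged by rephasing the doublets.

\begin{dl}\label{dl:2.2}
Suppose that $\Gamma$ is not real. Then the numbers in Theorem \ref{dl:2.1}{\rm(b)} are obtained by putting $r=\rho(d)$, where $d$ runs over the real solutions of
\begin{equation}\label{2.8}
\det(H-D)=0,\qquad (A+O(d))\rho(d)\ \text{has equal entries}.
\end{equation}
The numbers in {\rm(d)} are obtained by putting $p=\pi(y)$, where $y$ runs over the real solutions of
\begin{equation}\label{2.9}
\det(I-HY)=0,\qquad (I+AO(y))\pi(y)\ \text{has equal entries}
\end{equation}
that satisfy $\nu(y,\pi(y))>0$. Part {\rm(c)} contributes at most one number for each $k$. It requires $H^\#_{kk}\ne0$, and one may take $d=(\det H/H^\#_{kk})e_k$ and $r^0=\rho(d)$.

If also $\det H\ne0$, then for all $A$ outside a proper algebraic subset, each of the systems \eqref{2.8} and \eqref{2.9} has at most twelve real solutions.
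\end{dl}

\begin{proof}
The number $H_{ji}H^\#_{ij}=\bar\Gamma-|H_{ij}|^2H_{kk}$ is not real. So $H_{ij}$ and $H^\#_{ij}$ are linearly independent over $\mathbb R$, and $\rho(d)$ and $\pi(y)$ have positive entries for all real $d,y$. It follows that $\adj(H-D)\ne0$ and, by \eqref{2.7}, that $\adj(I-HY)\neq0$. Lemma \ref{yl:2.3}(1) now gives the statements on (b) and (d).

In (c) we need $\det H=d_kH^\#_{kk}$. If $\det H=H^\#_{kk}=0$, then $H^\#$ is Hermitian of rank at most one and its $k$th row vanishes. This contradicts $H^\#_{ki}\ne0$. Hence $d$ is as stated. Since $A+O(d)$ is symmetric, all solutions of \eqref{2.1} with this $d$ and with $\one^\top r\ne0$ have the same $v$.

For the count, regard \eqref{2.8} as three cubic equations on complex projective $3$-space, with $\rho_k=(H^\#_{ij}+d_kH_{ij})(H^\#_{ji}+d_kH_{ji})$. Let $\Sigma$ be the surface $\det(H-D)=0$.

\emph{Solutions at infinity.} Here $d_1d_2d_3=0$. The cubic part of the $i$th entry of $(A+O(d))\rho$ is
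\[
d_jd_k\bigl(|H_{ki}|^2d_j+|H_{ij}|^2d_k\bigr).
\]
So there are exactly six solutions at infinity: the three coordinate points, and one further point on each line $d_i=0$. The equation of $\Sigma$ has degree one in each $d_k$. The coordinate points are therefore singular on $\Sigma$, and each counts at least twice.

\emph{Solutions with $\rho=0$.} The map $\rho$ has eight complex zeros, none of them real. Each is specified by choosing, for every $k$, which of the entries $(i,j)$ and $(j,i)$ of $G=\adj(H-D)$ vanishes. For six of the eight choices, two vanishing entries $G_{ab},G_{ac}$ lie in one row. The $(a,b)$ entry of $G(H-D)=\det(H-D)I$ then gives $G_{aa}=0$, and the $(a,a)$ entry gives $\det(H-D)=0$. These six points solve the system.

\emph{Finiteness.} At an affine point of $\Sigma$ with $\rho\ne0$, the two other equations are independent affine-linear conditions on $A$. Since $\dim\Sigma=2$, a dimension count shows that there are only finitely many such solutions for $A$ outside a proper algebraic subset. The whole intersection is then finite. By B\'ezout's theorem, it has at most $27-3\cdot2-3-6=12$ real affine points.

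The same count applies to \eqref{2.9}, with the following changes. The surface has cubic term $-y_1y_2y_3\det H$ and again has degree one in each variable. If no column of $A$ is a multiple of $\one$, there are six solutions at infinity, of the same two kinds. The substitution $y_k=1/d_k$ turns the six nonreal solutions above into solutions with $\pi=0$. The dimension count covers the points with $O(y)\pi\ne0$. At a solution with $O(y)\pi=0$ we have $\pi=t\one$ and $tO(y)\one=0$. The equation $O(y)\one=0$ forces $y=0$, which is not on the surface. So $\pi=0$, and there are only finitely many such points.
\end{proof}

If $\Gamma$ is real and nonzero, the systems \eqref{2.8} and \eqref{2.9} still describe the rank two case of Lemma \ref{yl:2.3}, provided that we keep only solutions for which $\rho$, respectively $\pi$, has positive entries. By the formulas for the adjugates, Lemma \ref{yl:2.3}(2) can then apply only at the single point $d_k=-H^\#_{ij}/H_{ij}$, and at $y_k=1/d_k$. At these points \eqref{2.1} and \eqref{2.2} are linear conditions on $r$ and $p$.

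\medskip
\noindent{\bf Example 1.} Let $A=3I-s\one\one^\top$ with $s\in\mathbb R$, and let
\[
H=\begin{pmatrix}3&-1+\ii&-1-\ii\\ -1-\ii&4&-2+\ii\\ -1+\ii&-2-\ii&4\end{pmatrix},\qquad \Gamma=2+4\ii .
\]
The vector $y=\one$ solves \eqref{2.9}, with $\pi(y)=16\cdot\one$ and $\nu>0$. Equation \eqref{2.2} gives $v=7/6-s$. We can check this value directly. Since $H\succeq I$, on $\Orb$ we have
\[
V+s\ge\tr K^2+2\sum_ar_a^2\ge\tfrac12+\tfrac23,
\]
so $\lambda(V)=7/6-s$. The numbers in (a), (b) and (c) come from configurations in which two doublets $\phi_i,\phi_j$ are linearly dependent. With $t=r_i+r_j$, these satisfy $V+s\ge2t^2+3(1-t)^2\ge6/5$. Thus for $7/6<s<6/5$ the potential is unbounded from below, and only system \eqref{2.9} detects it.

\medskip
When $H$ is invertible, $\mathcal N^*$ is the part with $\nu>0$ of the set $\mathcal N$ formed from $H^{-1}$. This relation between charge-breaking and neutral directions has a counterpart without any symmetry.

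Let $V$ be any real quadratic form on Hermitian $3\times3$ matrices. Let $E$ be the self-adjoint operator that represents $V$ on the eight-dimensional space of traceless matrices, and let $n_-(E)$ be the number of its negative eigenvalues. If $E$ is invertible, there is a unique matrix $C$ of trace one such that
\[
V(C+X)=V(C)+\langle X,EX\rangle\qquad\text{whenever }\tr X=0 .
\]
For $u\in\mathbb C^3$, put $U=uu^*-\frac13(u^*u)I$. The \emph{inverse tensor} is the tensor of the quartic form $W(u)=\langle U,E^{-1}U\rangle$. Its eigenvalue equation relative to $C$ is
\begin{equation}\label{2.10}
(E^{-1}U)u=\tau Cu,\qquad u^*u=1,\quad \tau\in\mathbb R .
\end{equation}
For $C=I/3$, this says that $\tau/3$ is a Z-eigenvalue of the inverse tensor.

Part (1) of the next theorem is a form of the duality between critical points of distance functions on dual varieties \cite{ED}. Part (2) tells which eigenvectors can give a minimum, and it is the main tool in Section 3.2.

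\begin{dl}\label{dl:2.3}
Suppose that $E$ is invertible.
\begin{itemize}
\item[\rm(1)] The number $\lambda(V)$ is the least of the following: the minimum of $V$ over the neutral points of $\Orb$; the value $V(C)$, if $C\in\Orb$; and the values $V(C)+u^*Cu/\tau$, where $(\tau,u)$ solves \eqref{2.10}, $\tau\ne0$ and
\begin{equation}\label{2.11}
K=C-\tau^{-1}E^{-1}U\succeq0 .
\end{equation}
Every minimizer of rank two other than $C$ has the form \eqref{2.11}.
\item[\rm(2)] Let \eqref{2.11} be a minimizer of rank two, and let $u^*Cu\ne0$. Then $u$ is a critical point of $\psi(u)=(u^*Cu)^2/W(u)$ on $\mathbb{CP}^2$, and its index is
\begin{equation}\label{2.12}
4\chi(\tau<0)+\chi(W(u)<0)-n_-(E).
\end{equation}
\end{itemize}
\end{dl}

\begin{proof}
(1) Let $K$ be a minimizer of rank two, with unit null vector $u$. By Lemma \ref{yl:2.2}, $LK-\lambda(V)I=\mu uu^*$ for some real $\mu$. Taking traceless parts gives $E(K-C)=\mu U$. If $\mu=0$, then $K=C$. Otherwise $K$ has the form \eqref{2.11} with $\tau=-1/\mu$, and the equation $Ku=0$ is \eqref{2.10}.

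Conversely, \eqref{2.10} and \eqref{2.11} give $K\in\Orb$ and $W(u)=\tau u^*Cu$. Hence $V(K)=V(C)+W(u)/\tau^2=V(C)+u^*Cu/\tau$.

(2) The triple $(K,u,\mu)$ is a critical point of
\[
F(K,u,\mu)=V(K)-2\mu\,u^*Ku\qquad\text{on }\{\tr K=1\}\times\mathbb{CP}^2\times\mathbb R .
\]
We compute its index in two ways, using Lemma \ref{yl:2.1}.

First eliminate $u$. The least eigenvalue $\ell(K)=0$ of $K$ is simple. So the Hessian block in $u$ is definite, with index $4\chi(\mu>0)$. What remains is $V(K)-2\mu\ell(K)$. Near $K$, the set $\Orb$ is the smooth hypersurface $\ell=0$, and $K$ minimizes $V$ on it. Thus the index of $F$ is $4\chi(\mu>0)+1$.

Alternatively, eliminate $K$. This contributes $n_-(E)$ and leaves
\[
V(C)-\mu^2W(u)-2\mu\,u^*Cu .
\]
Since $W(u)=\tau u^*Cu\ne0$, we can next eliminate $\mu$. This contributes $\chi(W(u)>0)$ and leaves $V(C)+\psi(u)$. Comparing the two counts gives \eqref{2.12}.
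\end{proof}

\section{Applications}

\subsection{Potentials whose doublets carry distinct charges}

\begin{tl}\label{tl:3.1}
Suppose that $V$ is invariant under a group of rephasings that acts on the three doublets by pairwise distinct characters. Then, after renumbering, one of the following holds.
\begin{itemize}
\item[\rm(1)] $V$ has the form \eqref{1.2}.
\item[\rm(2)] $V$ is the sum of $2\re(c\kappa_3^2)$ and a potential \eqref{1.2} with $H_{13}=H_{23}=0$. In this $\mathbb Z_4$-symmetric case, $\lambda(V)$ is given by Theorem \ref{dl:2.1} with $H_{33}$ replaced by $H_{33}-|c|$.
\item[\rm(3)] $V$ is a Weinberg potential, that is, it is even in each doublet.
\end{itemize}
\end{tl}
\begin{proof}
The group acts on $\kappa_k$ by a character $\theta_k\ne1$, and $\theta_1\theta_2\theta_3=1$. So no monomial $r_a\kappa_k$ or $\kappa_i\kappa_j$ is invariant. The monomial $\bar\kappa_i\kappa_j$ is invariant only if $\theta_i=\theta_j$, and $\kappa_k^2$ only if $\theta_k^2=1$.

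If no $\kappa_k^2$ occurs, we have (1). If no $\bar\kappa_i\kappa_j$ occurs, we have (3). Otherwise we may assume that $\theta_1=\theta_2$. Then $\theta_1^2=\theta_3^{-1}\ne1$, so $\theta_3^2=1$ and $\theta_3\ne\theta_1$. This gives the form in (2).

Let $\widetilde V$ be the potential \eqref{1.2} with the modified entry $H_{33}-|c|$. Then $V\ge\widetilde V$. The rephasing $\kappa\mapsto(e^{\ii t}\kappa_1,e^{\ii t}\kappa_2,e^{-2\ii t}\kappa_3)$ preserves $\Orb$ and $\widetilde V$, and a suitable $t$ turns the inequality into an equality. Hence $\lambda(V)=\lambda(\widetilde V)$.
\end{proof}

Case (3) is treated in \cite{AA1,AA2}. Theorem \ref{dl:2.1} therefore supplies all the remaining stability conditions for three doublets with distinct charges. It also covers the $S_3$ model, since $S_3$ contains $\mathbb Z_3$.

\subsection{Vacuum stability of the $A_4$ model}

The group $A_4$ acts by sign changes and cyclic permutations of the doublets. In the notation of \cite{BI}, the invariant potential is
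\begin{equation}\label{3.1}
V=\lambda_1(\tr K)^2+\lambda_3\sum_kr_ir_j+\lambda_4\sum_k|\kappa_k|^2+\lambda_5\re\Bigl(e^{\ii\delta}\sum_k\kappa_k^2\Bigr),
\end{equation}
where we write $\delta$ for the phase. It is a Weinberg potential, so the procedure of \cite{AA2} applies to any given couplings. The following theorem describes the whole stable region by explicit inequalities. Put
\[
T=4\lambda_1+\lambda_3+\lambda_4-|\lambda_5|,\qquad
N_k=3\lambda_1+\lambda_3+\lambda_4+\lambda_5\cos\Bigl(\delta+\frac{2\pi k}{3}\Bigr).
\]

\begin{dl}\label{dl:3.1}
The potential \eqref{3.1} is stable if and only if, for $k=1,2,3$,
\begin{gather}
\lambda_1>0,\qquad T>0,\qquad N_k>0,\label{3.2}\\
4\lambda_1+\lambda_3>0,\qquad 2\lambda_1+\lambda_3+\sqrt{\lambda_1T}>0,\label{3.3}\\
9\lambda_1+3\lambda_3+N_k>\bigl(\sqrt{N_i}-\sqrt{N_j}\bigr)^2 .\label{3.4}
\end{gather}
It is nonnegative if and only if the corresponding weak inequalities hold.
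\end{dl}

Conditions \eqref{3.2} are the neutral conditions of \cite{IV,BI}. To prove the theorem, write $V=a+\Phi$ on $\{\tr K=1\}$, where
\begin{equation}\label{3.5}
\Phi(K)=\varepsilon\sum_k\Bigl(r_k-\frac13\Bigr)^2+2\sum_k\bigl(b|\kappa_k|^2+\re(c\kappa_k^2)\bigr),
\end{equation}
with $a=\lambda_1+\lambda_3/3$, $\varepsilon=-\lambda_3/2$, $b=\lambda_4/2$ and $c=\lambda_5e^{\ii\delta}/2$. The operator $E$ multiplies the diagonal by $\varepsilon$ and sends $\kappa_k$ to $b\kappa_k+\bar c\bar\kappa_k$. Its eigenvalues are
\[
\varepsilon\ \text{(twice)},\qquad \alpha=b-|c|\ \text{(three times)},\qquad \beta=b+|c|\ \text{(three times)}.
\]
If they are nonzero, then $C=I/3$. For unit $u$, the value $W(u)$ is then obtained by evaluating \eqref{3.5} at $uu^*$ with the parameters
\begin{equation}\label{3.6}
(\varepsilon',b',c')=\Bigl(\frac1\varepsilon,\ \frac b{\alpha\beta},\ -\frac c{\alpha\beta}\Bigr).
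\end{equation}

We therefore need the critical points of $\Phi(zz^*)$, including its saddles. Let $S$ be the Hermitian circulant matrix with $S_{ii}=\varepsilon-b$ and $S_{ji}=c$. The substitution $w_k=z_k^2$ below is taken from \cite{BI}, where nonsymmetric minima are excluded. We need the stronger fact that nonsymmetric critical points have odd index.

\begin{yl}\label{yl:3.1}
Assume that $c\ne0$, $\varepsilon\notin\{\alpha,\beta\}$ and $\det S\ne0$. Let the unit vector $z$ be a critical point of $\Phi(zz^*)$ on $\mathbb{CP}^2$. Then at least one of the following holds.
\begin{itemize}
\item[\rm(1)] $z$ has one nonzero entry, or exactly two nonzero entries and these have equal moduli.
\item[\rm(2)] After sign changes of the entries of $z$, the matrix $zz^*$ is circulant.
\item[\rm(3)] The critical point is nondegenerate and has odd index.
\end{itemize}
\end{yl}
\begin{proof}
With $w_k=z_k^2$ we have $\sum_k|w_k|=1$ and $\Phi(zz^*)=b-\varepsilon/3+w^*Sw$. We may assume that $z$ has at least two nonzero entries.

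{\bf Case I.} One entry vanishes, say $z_3$. On the line $z_3=0$, the function is a constant plus $2r_1r_2(b-\varepsilon+|c|\cos t)$, where $t$ is a relative phase. At a critical point with $r_1r_2\neq0$ we have $\cos t=\pm1$. The bracket is then nonzero, so $r_1=r_2$ and (1) holds.

{\bf Case II.} No entry vanishes. Then $z\mapsto w$ is a local diffeomorphism. Put $\theta_k=w_k/|w_k|$. The Lagrange equation is $Sw=\mu\theta$, and $\mu\ne0$ because $S$ is invertible.

The matrix $S^{-1}$ is circulant and not scalar. Let $t_0$ be its diagonal entry, and write $\bar\theta_i(S^{-1})_{ij}\theta_j=te^{\ii\gamma_k}$ with $t>0$. Then
\[
|w_i|=\mu\bigl(t_0+te^{\ii\gamma_k}+te^{-\ii\gamma_j}\bigr).
\]
It follows that the three numbers $\sin\gamma_k$ are equal, and that
\[
g(\theta):=\theta^*S^{-1}\theta=3t_0+2t\sum_k\cos\gamma_k
\]
takes the value $1/\mu$ at our point.

If the three cosines are also equal, then so are the three numbers $(z_i\bar z_j)^2$. Changing the sign of one entry of $z$ changes the signs of two of the products $z_i\bar z_j$. We can thus make these products equal, and (2) holds.

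Otherwise the cosines are $q,q,-q$ in some order, with $q\ne0$. The sum of the $\gamma_k$ is locally constant as $\theta$ varies. In the coordinates $\gamma_1,\gamma_2$, the Hessian of $g$ has determinant
\[
4t^2\sum_k\cos\gamma_i\cos\gamma_j=-4t^2q^2<0 .
\]
So on the three-dimensional torus of vectors $\theta$, the function $1/g$ has index one and nullity one. The null direction is the common phase.

Let $\iota$ and $\eta$ be the index and nullity of $z$ on $\mathbb{CP}^2$. Apply Lemma \ref{yl:2.1} to
\[
F(w,\theta,\mu)=w^*Sw-2\mu(\re\theta^*w-1),
\]
where $w\in\mathbb C^3$, the point $\theta$ of the torus and $\mu\in\mathbb R$ are now independent. Eliminating $\theta$ contributes $3\chi(\mu<0)$ to the index and leaves the Lagrangian of our problem. So $F$ has index $3\chi(\mu<0)+1+\iota$ and nullity $1+\eta$.

Eliminating $w$ instead contributes an even number, since $w^*Sw$ is a Hermitian form. It leaves $2\mu-\mu^2g(\theta)$. Eliminating $\mu$ then contributes $\chi(\mu>0)$ and leaves $1/g$. Comparing the two counts, we get $\eta=0$ and
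\[
\iota\equiv\chi(\mu>0)+\chi(\mu<0)=1\pmod 2 .
\]
Thus (3) holds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dl:3.1}]
Let $\mathcal S\subset\Orb$ be the compact set consisting of
\begin{itemize}
\item[(i)] the matrix $\diag(\frac12,\frac12,0)$;
\item[(ii)] the segments from $e_3e_3^\top$ to $zz^*$, where $z=(1,e^{\ii t},0)^\top/\sqrt2$ and $t\in\mathbb R$;
\item[(iii)] the circulant matrices in $\Orb$.
\end{itemize}
We claim that $\min_{\Orb}\Phi=\min_{\mathcal S}\Phi$. Both sides are continuous in $(\varepsilon,b,c)$. We may therefore assume that $\varepsilon\alpha\beta\ne0$, and that the hypotheses of Lemma \ref{yl:3.1} hold both for $(\varepsilon,b,c)$ and for \eqref{3.6}.

{\bf Case I.} $\varepsilon<\alpha$. Then $\Phi(K)\ge\varepsilon(\tr K^2-\frac13)$, with equality for diagonal $K$. On $\Orb$ we have $\frac12\le\tr K^2\le1$. Both extremes occur at diagonal matrices in $\mathcal S$, and the claim follows.

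{\bf Case II.} $\alpha<\varepsilon$. Let $K$ be a minimizer. If $K=zz^*$, then $z$ has index zero. By Lemma \ref{yl:3.1}, $K$ lies in $\mathcal S$ up to the action of $A_4$.

If $K$ has rank two, it has the form \eqref{2.11}, with $u^*Cu=1/3$, $W(u)=\tau/3$ and $\Phi(K)=1/(3\tau)$. We show that the index \eqref{2.12} is even.

If $\alpha>0$, then $E$ is positive definite. So $\tau>0$ and the index is $0$. If $\alpha<0$, a ray from $I/3$ along a negative direction of $E$ meets $\Orb$. Hence $\Phi(K)<0$ and $\tau<0$, and the index is
\[
5-n_-(E)=2-3\chi(\beta<0)-2\chi(\varepsilon<0).
\]
An index is nonnegative, so $\beta>0$ and the index is $0$ or $2$.

At $u$, the Hessian of $\psi=1/(9W)$ is a negative multiple of the Hessian of $W$. As $\mathbb{CP}^2$ has real dimension four, alternative (3) of Lemma \ref{yl:3.1} is impossible for $W$. So $u$ is of type (1) or (2). Up to the action of $A_4$, formula \eqref{2.11} and the equation $Ku=0$ now put $K$ in (i), (ii) or (iii), according as $u$ has one, two or three nonzero entries. This proves the claim.

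It remains to test $V$ on $\mathcal S$. At (i) its value is $\lambda_1+\lambda_3/4$. For the segments, recall that $Ps^2+Qst+Rt^2$ is positive for all nonzero $(s,t)\ge0$ exactly when $P>0$, $R>0$ and $Q+2\sqrt{PR}>0$. Nonnegativity corresponds to the weak inequalities.

In (ii), after minimizing over the phase of $z$, we have
\[
V(se_3e_3^\top+tzz^*)=\lambda_1s^2+(2\lambda_1+\lambda_3)st+\tfrac14Tt^2 .
\]
The set (iii) consists of the three segments joining the projections $F_k=\frac13(\one;\omega^{-k}\one)$, and
\[
3V(sF_i+tF_j)=N_is^2+(9\lambda_1+3\lambda_3+N_k-N_i-N_j)st+N_jt^2 .
\]
These formulas give \eqref{3.2}--\eqref{3.4}.
\end{proof}

\subsection{Vacuum stability of the $\Delta(54)$ model}

A $\Delta(54)$-symmetric potential has the form \eqref{1.2} and is invariant under cyclic permutations of the doublets. Thus $H$ is circulant, and $A=a\one\one^\top+\varepsilon(I-\frac13\one\one^\top)$ for some real $a$ and $\varepsilon$. In these coordinates a direct argument suffices.

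\begin{dl}\label{dl:3.2}
For such a potential, let $e$ be the least of $\varepsilon$ and the three eigenvalues $H_{11}+2\re(\omega^kH_{12})$ of $H$. Then
\[
\lambda(V)=a+\min\Bigl\{\frac e6,\frac{2e}3\Bigr\}.
\]
In particular, $V$ is stable if and only if $6a+e>0$ and $3a+2e>0$.
\end{dl}
\begin{proof}
On $\Orb$ we have
\[
V=a+\varepsilon\sum_k\Bigl(r_k-\frac13\Bigr)^2+2\kappa^*H\kappa\ge a+e\Bigl(\tr K^2-\frac13\Bigr),
\]
and $\tr K^2-\frac13$ lies in $[\frac16,\frac23]$. If $e=\varepsilon$, let $P=e_1e_1^\top$. Otherwise let $P=\frac13(\one;\xi)$, where $\xi=(1,\omega^k,\omega^{2k})^\top$ is an eigenvector of $H$ for $e$. In both cases $P$ is a projection of rank one. The inequality is an equality at $K=P$ and at $K=(I-P)/2$. These two points give the two ends of the interval.
\end{proof}

Theorems \ref{dl:3.1} and \ref{dl:3.2} determine the stable regions studied numerically in \cite{LM} and \cite{JL}. They are stated in different parameters, and we make no claim about a term-by-term match with the lists conjectured there.

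\section{Conclusion}

We have computed the least Z-eigenvalue of the $\mathbb Z_3$-symmetric three-doublet coupling tensor for all couplings. Together with the known solution of Weinberg's model, this gives exact stability conditions whenever the three doublets carry distinct charges. For $A_4$ and $\Delta(54)$ the conditions are in closed form. When no symmetry separates the three doublets, Theorem \ref{dl:2.3} still applies if $E$ is invertible. It leaves two eigenvalue problems in three complex variables, for which we give no closed form.

\end{document}
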